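\documentclass[compsoc]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\newtheorem{theorem}{Theorem}

\title{Counting Hypotheses in Trackable Weak Models by Their End Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Chilenski,
Cybenko, Dekine, Kumar, and Raz: in a strongly connected colored graph, a
polynomial bound on the number of paths sharing a color sequence implies a
constant bound. The constant obtained is $K^2$, where $K$ is the size of the
largest color class. The proof is a matrix-free form of an argument known in
automata theory. We show that $K^2$ is sharp, and that the explicit constant
proposed by Chilenski et al.\ fails on a graph with six nodes. We then give
short proofs of their reconstruction theorem, in its almost-sure form, and of
their entropy theorems. The entropy proof needs no ergodic theorem and covers
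periodic, reducible, and nonstationary chains.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{uppose} that an agent walks through a known directed graph
and that an observer sees only the color of each node it visits. Such a
colored graph is a \emph{weak model}, and each walk which explains the
observations is a \emph{hypothesis}. The model is \emph{trackable} when the
number of hypotheses is at most polynomial in the number of observations
\cite{Crespi}.

The main theorem of Chilenski et al.\ \cite[Theorem~1]{Chilenski} states that
this number is bounded whenever a trackable model is strongly connected. Their
proof takes as given a structural criterion for unbounded growth, and uses it
to assemble a forbidden pair of cycles. Here we prove the theorem in one
paragraph from the definitions, by showing that a hypothesis is fixed by its
first and last nodes.

The idea behind that paragraph is old. Uniqueness of paths inside a strongly
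connected component appears in Weber and Seidl's work on ambiguity of automata
\cite{Weber}, and is the ``no diamonds'' condition of symbolic dynamics
\cite[Chapter~8]{Lind}. Jungers, Protasov, and Blondel
\cite[Corollary~4]{Jungers} proved it for nonnegative integer matrices with
joint spectral radius one. Geiger and Temmel \cite[Section~3.1]{Geiger} count
trajectories by their end nodes, and the uniqueness property also appears as
Corollary~4 of \cite{Chilenski}. The shortest earlier argument we know is that
of Kiefer and Mascle \cite[Lemma~9]{Kiefer}. Our proof is substantially
simpler than the one in \cite{Chilenski}. Compared with \cite{Kiefer} it saves
only the translation into matrices and joint spectral radii, and we have not
found an essentially simpler idea than theirs. The parts of this paper which
are new, to our knowledge, are the counterexample to the constant of
\cite[Theorem~5]{Chilenski} and the simplified entropy argument.

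Section~\ref{sec:bg} fixes the notation, and Section~\ref{sec:bounded}
contains the whole proof of the main theorem. Section~\ref{sec:recon} applies
it to reconstruction of the node sequence. Section~\ref{sec:size} shows that
the constant is sharp, Section~\ref{sec:entropy} treats entropy rates, and
Section~\ref{sec:summary} collects the conclusions. Numbered references to
\cite{Chilenski,Jungers,Geiger,Kiefer} follow the arXiv versions.

\section{Background: Hypotheses and Diamonds}
\label{sec:bg}
A weak model $G$ is a finite directed graph $(V,E)$, with loops allowed,
together with a coloring $\ell:V\to\Phi$. We write
\begin{gather}
	K=\max_{c\in\Phi}|\ell^{-1}(c)|
\end{gather}
for the size of its largest color class.\footnote{As in \cite{Chilenski}, each
node has one color. The proof of Theorem~\ref{thm:bounded} works equally well
when each node has a nonempty set of colors, with $K$ the largest number of
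nodes able to emit any one color.}

A \emph{path} is a word $p=x_1\cdots x_t$ over $V$ in which each
$(x_i,x_{i+1})$ is an edge. Nodes may repeat. Its length is $|p|=t$, and it is
a hypothesis for the color sequence $\ell(x_1)\cdots\ell(x_t)$. Let $n_G(t)$
be the largest number of hypotheses for a single color sequence of length $t$.
The model is trackable if $n_G(t)=O(t^k)$ for some $k$, and \emph{strongly
connected} if there is a path from any node to any other.

A \emph{diamond} is a pair of distinct paths having the same color sequence,
the same first node, and the same last node.

\section{Bounded Growth Under Strong Connectivity}
\label{sec:bounded}
An agent which can return to the start of a diamond can make an unobserved
binary choice as often as it likes. This observation proves the main theorem.

\begin{theorem}
\label{thm:bounded}
A strongly connected trackable model $G$ has no diamond, and
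\begin{gather}
	n_G(t)\leq K^2\quad\text{for all }t.
\end{gather}
If the starting node is known, there are at most $K$ hypotheses.
\end{theorem}

\begin{proof}
Suppose that $p,q$ form a diamond. By strong connectivity there is a word $z$,
possibly empty, such that $pzp$ is a path. The $2^m$ words in $\{pz,qz\}^m$
are then distinct paths with the same colors. Thus $n_G(m|pz|)\geq2^m$ for
every $m$, contradicting trackability. A hypothesis for a given color sequence
is therefore determined by its two end nodes, and there are at most $K$
choices for each.
\end{proof}

The last sentence of the proof applies to any model without diamonds. In
particular, every untrackable model contains a diamond.

To see what has been removed, recall that the proof in \cite{Chilenski} starts
from the following criterion. Unbounded growth in a trackable model requires
nodes $a\neq b$ and three identically colored paths: $\pi_1$ from $a$ to $a$,
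$\pi_2$ from $b$ to $b$, and $\pi_3$ from $a$ to $b$. This criterion already
contains the difficulty. Its proof in \cite[Proposition~2]{Jungers} is an
induction on the number of strongly connected components, and the base case is
the boundedness statement of Theorem~\ref{thm:bounded}.

The theorem also applies inside models which are not strongly connected. A
\emph{recurrent class} is a strongly connected component which no edge leaves.
Its nodes are \emph{recurrent}, and nodes in no such class are
\emph{transient}. Given $\pi_1,\pi_2,\pi_3$ as above, the routes ``$\pi_1$
then $\pi_3$'' and ``$\pi_3$ then $\pi_2$'' form a diamond. If any node of
$\pi_1$ were recurrent, this diamond would lie in a recurrent class. In a
trackable model all nodes of $\pi_1$ are therefore transient, which is
Corollary~2 of \cite{Chilenski}.

\section{Reconstruction From a Known Node}
\label{sec:recon}
Theorem~3 of \cite{Chilenski} says that the observer eventually learns which
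of several same-colored out-neighbors the agent chose. This cannot hold for
every infinite walk. Take edges $a\to b\to d\to a$ and $a\to c\to a$, and put
loops at $b$ and $c$. Color $b$ and $c$ blue, and give $a$ and $d$ colors of
their own. Only a final run of blue observations can be ambiguous, so
$n_G(t)\leq2$. Yet an agent which moves from $a$ to $b$ and stays there never
reveals its choice.

We therefore let the agent follow a Markov chain $X_1,X_2,\dots$ whose
transition probability $P_{ij}$ is positive exactly when $(i,j)\in E$. Write
$Y_t=\ell(X_t)$ and $X_{[t]}=X_1\cdots X_t$, and define $Y_{[t]}$ likewise.
When $X_1=a$ is known, we call $X_{[s]}$ \emph{determined at time} $T\geq s$
if every hypothesis for $Y_{[T]}$ which starts at $a$ begins with $X_{[s]}$.
It then stays determined at later times, as do its prefixes.

The proof below is the maximal-row argument used for unambiguous automata;
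compare \cite[Lemma~11]{Kiefer}.

\begin{theorem}
\label{thm:recon}
Let $G$ be strongly connected and trackable, and let the chain start at a
known node $a$. There are $L\geq1$ and $\varepsilon>0$ such that, for all
$s,k\geq1$,
\begin{gather}
	P(X_{[s]}\text{ is not determined at time }s+kL)\leq(1-\varepsilon)^k.
\end{gather}
In particular, with probability one every branch taken is eventually
identified.
\end{theorem}

\begin{proof}
Among all paths from $a$, choose one, $\gamma$, whose color sequence has the
largest number $m$ of hypotheses starting at $a$. The maximum exists by
Theorem~\ref{thm:bounded}. Suppose that $X_u\cdots X_T=\gamma$. Replacing this
segment by each of the $m$ hypotheses gives $m$ hypotheses for $Y_{[T]}$, all
beginning with $X_{[u]}$. By maximality no others start at $a$, so $X_{[u]}$
is determined at time $T$.

From any node the agent can go to $a$ and traverse $\gamma$ within
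$L=|V|+|\gamma|$ steps. Whatever the past, it does so with probability at
least $\varepsilon=(\min_{(i,j)\in E}P_{ij})^L$. Apply this to the $k$
successive periods of $L$ steps which follow time $s$.
\end{proof}

\section{Sharp Size of the Hypothesis Set}
\label{sec:size}
We next compare $K^2$ with the constant in \cite{Chilenski}. Let $M_v$ be the
largest number of out-neighbors of $v$ which share a color, and put
$S=\sum_{v\in V}(M_v-1)$. Theorem~5 of \cite{Chilenski} asserts that a
strongly connected trackable model has at most $K(1+S)$ hypotheses, and at
most $1+S$ from a known starting node. Both assertions are false.

For $K\geq2$, let $G_K$ have blue nodes $b_1,\dots,b_K$ and red nodes
$r_1,\dots,r_K$. Its edges are those of the cycle
\begin{gather}
	b_1\to\cdots\to b_K\to r_1\to\cdots\to r_K\to b_1,
\end{gather}
together with a loop at $b_1$ and the edges $r_i\to b_1$ for $i<K$. The cycle
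makes $G_K$ strongly connected. The only node with two out-neighbors of one
color is $b_1$, so $S=1$, and the proposed bounds are $2K$ and $2$.

\begin{theorem}
\label{thm:sharp}
The model $G_K$ is trackable. For every $t>K$, some color sequence of length
$t$ has $K^2$ hypotheses, of which $K$ start at each red node.
\end{theorem}

\begin{proof}
Cut a path into maximal runs of one color. The color sequence gives their
lengths. A red node has at most one red out-neighbor, so a red run is fixed by
its first node. A blue node has exactly one blue in-neighbor, so a blue run is
fixed by its last node. The only edge from blue to red is $b_K\to r_1$. Hence
a red run starts at $r_1$ unless it begins the path, and a blue run ends at
$b_K$ unless it ends the path. The colors and the two end nodes thus determine
the path, and $n_{G_K}(t)\leq K^2$.

One red observation followed by $t-1$ blue observations has the $K^2$
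hypotheses
\begin{gather}
	r_i\,b_1^{\,t-j}\,b_2\cdots b_j,\qquad 1\leq i,j\leq K,
\end{gather}
where $b_2\cdots b_j$ is empty for $j=1$.
\end{proof}

Table~\ref{tab:example} lists these hypotheses for the six-node model $G_3$.
There are nine where the proposed bound is six, and three from a known node
where the proposed bound is two.

\begin{table}[h]
	\centering
	\caption{Hypotheses for (red, blue, blue, blue) in $G_3$.}
	\label{tab:example}
	\begin{tabular}{cccc}
		\toprule
		Start & End $b_1$ & End $b_2$ & End $b_3$\\
		\midrule
		$r_1$ & $r_1b_1b_1b_1$ & $r_1b_1b_1b_2$ & $r_1b_1b_2b_3$\\
		$r_2$ & $r_2b_1b_1b_1$ & $r_2b_1b_1b_2$ & $r_2b_1b_2b_3$\\
		$r_3$ & $r_3b_1b_1b_1$ & $r_3b_1b_1b_2$ & $r_3b_1b_2b_3$\\
		\bottomrule
	\end{tabular}
\end{table}

The count in \cite{Chilenski} adds $M_v-1$ once for each node $v$. In $G_K$,
however, $b_1$ branches repeatedly while its earlier branches are still alive.
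A single node with a two-way ambiguity is thus enough to attain both bounds of
Theorem~\ref{thm:bounded}.

\section{Entropy Rates Without Aperiodicity}
\label{sec:entropy}
Now let $G$ be any model carrying a Markov chain as in
Section~\ref{sec:recon}, with any initial distribution. The conditional
entropy rate is
\begin{gather}
	H(X|Y)=\lim_{T\to\infty}\frac1T H(X_{[T]}|Y_{[T]}).
\end{gather}
Geiger and Temmel \cite[Theorem~1]{Geiger} showed that, for stationary,
irreducible, aperiodic chains, it vanishes exactly when there is no diamond.
Theorem~7 of \cite{Chilenski} uses their result to treat chains with transient
nodes and aperiodic recurrent classes.

We give a direct proof. The upper bound extends the end-node argument of
\cite[Proposition~2]{Geiger}. The lower bound uses the conditional
independence of blocks given their end nodes, as \cite{Geiger} does. That
paper applies the ergodic theorem to count nonoverlapping traversals of a
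diamond. We instead extend the diamond so that one is available from every
node of its class, which lets us cut the trajectory at fixed times.

Call a recurrent class \emph{attainable} if the chain enters it with positive
probability. Other classes have no effect on $X$. Let $\tau$ be the first time
at which $X_\tau$ is recurrent. Its mean is finite, because from every node
the chance of reaching a recurrent class within $|V|$ steps is positive.

Besides the basic properties of entropy, we use the source coding inequality
\cite[Theorem~5.3.1]{Cover}. If a random word $W$ over $V$ takes finitely many
values, none a proper prefix of another, then
$H(W)\leq\mathbb{E}[|W|]\log_2|V|$.

\begin{theorem}
\label{thm:entropy}
If every attainable recurrent class is trackable, then for all $T$
\begin{gather}
	H(X_{[T]}|Y_{[T]})\leq\mathbb{E}[\tau]\log_2|V|+\log_2K.
	\label{eq:upper}
\end{gather}
Otherwise $\liminf_{T\to\infty}H(X_{[T]}|Y_{[T]})/T>0$.
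\end{theorem}

\begin{proof}
Suppose that the attainable classes are trackable, and let
$W=X_{[\min(\tau,T)]}$. By Theorem~\ref{thm:bounded}, applied to the class
entered, $X_{[T]}$ is a function of $W$, $X_T$, and $Y_{[T]}$. Hence
\begin{gather}
	H(X_{[T]}|Y_{[T]})\leq H(W)+H(X_T|Y_T).
\end{gather}
The word $W$ stops at its first recurrent node or at length $T$, so none of
its values is a proper prefix of another. The source coding inequality and
$H(X_T|Y_T)\leq\log_2K$ give (\ref{eq:upper}).

Suppose instead that an attainable class $C$ is untrackable, so that it
contains a diamond. We may prefix both paths with a route from any $v\in C$,
and append a common continuation of any length. There is therefore a single
$L$ such that every $v\in C$ starts a diamond whose paths have exactly $L$
edges.

Let $B_j=X_{jL+1}\cdots X_{(j+1)L+1}$, and let $Z_j$ record the colors and the
two end nodes of $B_j$. Write $h(v)$ for $H(B_0|Z_0)$ when the chain starts at
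$v$. For $v\in C$, the two paths of the diamond have positive probability and
give the same $Z_0$. Thus $\delta=\min_{v\in C}h(v)$ is positive.

Put $m=\lfloor(T-1)/L\rfloor$ and
$Z=(Z_0,\dots,Z_{m-1},X_{mL+1},\dots,X_T)$, which determines $Y_{[T]}$. The
probability of a trajectory is a product over its edges, times an initial
factor, and fixing $Z$ constrains the interior of each block separately. Given
$Z$, the blocks $B_0,\dots,B_{m-1}$ are therefore independent, and each $B_j$
has its conditional law given $Z_j$. Since $Z_j$ includes the first node of
$B_j$, we obtain
\begin{align}
	H(X_{[T]}|Y_{[T]})&\geq H(X_{[T]}|Z)=\sum_{j=0}^{m-1}H(B_j|Z_j)\\
	&=\sum_{j=0}^{m-1}\mathbb{E}[h(X_{jL+1})]\\
	&\geq\delta\sum_{j=0}^{m-1}P(X_{jL+1}\in C).
\end{align}
No edge leaves $C$, so $P(X_t\in C)$ increases to the probability $\alpha>0$
of entering $C$. The lower limit in the theorem is thus at least
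$\delta\alpha/L$.
\end{proof}

It follows that $H(X|Y)=0$ exactly when every attainable recurrent class is
trackable. This is Theorem~7 of \cite{Chilenski}, with aperiodicity removed
and attainability made explicit. Their Theorem~6, that every trackable model
has $H(X|Y)=0$, follows because the recurrent classes of a trackable model are
trackable. In both settings (\ref{eq:upper}) shows that a zero rate comes with
a bound on the total uncertainty.

\section{Summary}
\label{sec:summary}
In a strongly connected trackable model, the colors and the two end nodes
determine the path. This bounds the number of hypotheses by $K^2$, or by $K$
from a known node, with no appeal to a classification of growth rates. Both
bounds are attained by a two-color model with one ambiguous branching node,
and they replace the incorrect constants of \cite[Theorem~5]{Chilenski}. The
same fact gives reconstruction from a known node with an exponential tail on
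the delay. Together with a division of the trajectory into fixed blocks, it
also shows that the conditional entropy of any finite chain given its colors
is either bounded or of linear order.

\end{document}
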